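\documentclass{amsart}
\usepackage{mathtools,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The $N^{-1}$ Barrier for Covariance Shrinkage]{The $N^{-1}$ Barrier for Covariance Shrinkage,\\ and When It Can Be Broken}
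\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Latimer and Robinson hypothesized that no bona fide shrinkage estimator of a covariance matrix has excess Minimum Variance loss of smaller order than $N^{-1}$. We study this for $N$ real samples in dimension $M$, with $M/N\to\phi\ne1$, generated from i.i.d.\ entries having all moments. We prove a local minimax lower bound $c/N$ around every well-conditioned covariance matrix. If the shrunken eigenvalues depend only on the sample eigenvalues, the bound holds for every entry law. For general rotation equivariant shrinkage estimators, it holds when the absolutely continuous part of the entry law has mass above $1-\phi$, and it is false when the atoms have total mass above $\phi$. For laws without a singular continuous part, this is a sharp threshold.
\end{abstract}

\maketitle

\section{Introduction}

Fix a probability measure $\kappa$ on $\R$ with mean zero, variance one and finite moments of all orders. Write $p_{\rm at}$ for the total mass of its atoms and $p_{\rm ac}$ for the mass of its absolutely continuous part. We work throughout under the following assumption.

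\begin{assumption}
$X$ is an $M\times N$ matrix such that the entries of $\sqrt N X$ are independent with law $\kappa$, and $M/N\to\phi\in(0,\infty)\setminus\{1\}$ as $N\to\infty$.
\end{assumption}

For an unknown real positive definite matrix $\Sigma$, one observes $Y=\Sigma^{1/2}X$ and forms the sample covariance matrix $S=YY^*$. Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the nonzero eigenvalues of $S$. Choose corresponding orthonormal eigenvectors $\bw_i$ of $Y^*Y$ as measurable functions of $Y^*Y$. Then $\bu_i=\lambda_i^{-1/2}Y\bw_i$ are orthonormal eigenvectors of $S$. Let $P_0$ be the projection onto $\ker S$.

\begin{definition}[Shrinkage Estimators]
A \emph{shrinkage estimator} is a matrix
\[
\hat\Sigma=\sum_{i=1}^r d_i\bu_i\bu_i^*+d_0P_0,
\]
where the $d_i>0$ are measurable functions of $Y^*Y$. It is \emph{spectral} if the $d_i$ depend only on $\lambda_1,\dots,\lambda_r$.
\end{definition}

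Depending only on $Y^*Y$ is the same as being invariant under $Y\mapsto OY$ for orthogonal $O$. So this condition is rotation equivariance of $\hat\Sigma$. The nonlinear shrinkage estimator of Ledoit and Wolf \cite{LW} is spectral.

\begin{definition}[Excess Loss]
The Minimum Variance (MV) loss is
\[
\mathcal L^{MV}(\hat\Sigma,\Sigma)=\frac{\Tr(\hat\Sigma^{-1}\Sigma\hat\Sigma^{-1})/N}{[\Tr(\hat\Sigma^{-1})/N]^2}-\frac1{\Tr(\Sigma^{-1})/N}.
\]
The \emph{oracle} $\Sigma^{\rm or}$ is obtained by replacing $d_i$ with $\psi_i:=\bu_i^*\Sigma\bu_i$, and $d_0$ with $\psi_0:=\Tr(P_0\Sigma)/\Tr P_0$ if $P_0\neq0$. The \emph{excess loss} is
\[
\Ex(\hat\Sigma,\Sigma)=\mathcal L^{MV}(\hat\Sigma,\Sigma)-\mathcal L^{MV}(\Sigma^{\rm or},\Sigma)\ge0 .
\]
\end{definition}

Ledoit and P\'ech\'e \cite{LP} found a function $\delta$, depending on the spectrum of $\Sigma$, such that $\delta(\lambda_i)$ approximates $\psi_i$ on average. Latimer and Robinson \cite{LR} gave a local version of this law for Gaussian data and regular spectra. They stated as a consequence that the choice $d_i=\delta(\lambda_i)$ has excess loss at most $N^{-1+o(1)}$, and hypothesized that no bona fide shrinkage estimator improves on this rate. They also expressed the hope of weakening their assumptions on $X$.

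The hypothesis cannot hold at each individual $\Sigma$, since $\hat\Sigma=I$ is exact when $\Sigma=I$. We therefore ask an estimator to perform well on a small operator norm ball. Our first result proves the hypothesis in this form, for a much larger class of data than the Gaussian.

\begin{theorem}\label{thm:lower}
Let $K\ge1$ and $0<\rho<1/(2K)$, and let $\Sigma_0=\Sigma_0(N)$ have spectrum in $[1/K,K]$. There is $c_0=c_0(\kappa,\phi,K,\rho)>0$ such that
\begin{equation}\label{eq:barrier}
\lim_{N\to\infty}\ \inf_{\hat\Sigma}\ \sup_{\|\Sigma-\Sigma_0\|\le\rho}\ \PP\Big(\Ex(\hat\Sigma,\Sigma)\ge\frac{c_0}N\Big)=1
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] The infimum is over spectral estimators, and $\kappa$ is arbitrary.
\item[(b)] The infimum is over all shrinkage estimators, and $p_{\rm ac}>1-\phi$. This condition is automatic if $\phi>1$.
\end{enumerate}
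The estimators may depend on $\kappa$, $\Sigma_0$ and $\rho$.
\end{theorem}

Nothing is assumed about the edges or the density of the limiting spectrum. In (b) the density of $\kappa$ need not be smooth or have finite Fisher information.

\begin{remark}
The proof draws $\Sigma$ at random, and it does not exploit unusual spectra. For $\Sigma_0=I$ and $\phi<1$, the matrix $\Sigma^{-1}$ is Wishart, so its spectrum follows a Mar\v cenko--Pastur law with no outliers.

For Gaussian $\kappa$, the law of the excess loss depends only on the eigenvalues of $\Sigma$. If moreover $\Sigma_0$ is diagonal, Weyl's inequality lets us restrict the supremum to diagonal $\Sigma$, as in \cite{LR}.
\end{remark}

Our second result shows that the number $1-\phi$ in (b) cannot be lowered.

\begin{theorem}\label{thm:upper}
Suppose $p_{\rm at}>\phi$. There is a shrinkage estimator $\hat\Sigma$, constructed from $\kappa$ and $\phi$ alone, with the following properties.
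\begin{enumerate}
\item[(a)] If $\kappa$ has a nonzero atom, then with probability tending to one, $\hat\Sigma=\Sigma^{\rm or}$ for all positive definite $\Sigma$ simultaneously.
\item[(b)] If the only atom of $\kappa$ is $0$, then $N\Ex(\hat\Sigma,\Sigma)\to0$ in probability, uniformly over $\Sigma$ with spectrum in $[1/K,K]$, for every fixed $K$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Suppose $\kappa$ has no singular continuous part and $p_{\rm at}\ne\phi$. Then \eqref{eq:barrier} holds over all shrinkage estimators, for some $c_0>0$, if and only if $p_{\rm at}<\phi$.
\end{corollary}

For example, suppose the entries are $0$ with probability $p$ and Gaussian otherwise. The hypothesis is then true for $p<\phi$ and false for $p>\phi$. For random signs it is false whenever $\phi<1$, although no spectral estimator can exploit this. No finite number of moments of $\kappa$ decides the matter, because a finitely supported law can match any finite number of Gaussian moments.

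\begin{remark}
Both theorems also hold for the excess Frobenius loss $M^{-1}\|\hat\Sigma-\Sigma^{\rm or}\|_F^2$. For Theorem \ref{thm:lower} this follows from Lemma \ref{lem:loss}(ii), and for Theorem \ref{thm:upper} it is what we prove.

We do not treat $\phi=1$, or general shrinkage estimators in the range $p_{\rm at}\le\phi\le1-p_{\rm ac}$. The estimator in Theorem \ref{thm:upper} searches exhaustively for exact coincidences in the data. Its purpose is to mark the limit of the lower bound.
\end{remark}

The idea behind Theorem \ref{thm:lower} is as follows. For $\phi<1$, the oracle is determined by the data together with $X^*X$. We choose a random $\Sigma$ for which the observation, given $X$, is a function of a Gaussian matrix. We split this Gaussian matrix into two independent parts and reveal the first. A dimension count shows that $X^*X$ is still uncertain, by order $\sqrt N$ in Frobenius norm. The second part then randomizes the eigenvectors enough for this uncertainty to appear in the $M$ numbers $\psi_i$.

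\section{Relation to Previous Works}

The closest earlier results are upper bounds. The local law of \cite{LR} builds on that of Knowles and Yin \cite{KY}. Lin and Pan \cite[Corollary 2.3]{LinPan} treat individual eigenvectors, for general entries and under edge and bulk regularity. They show that $\psi_i$ lies within $N^{-1/6+o(1)}n_i^{-1/3}$ of its deterministic approximation, where $n_i$ is the number of eigenvalues up to the nearest edge. The squares of these errors sum to $N^{o(1)}$. By Lemma \ref{lem:loss} below, for $\phi<1$ this gives excess loss at most $N^{-1+o(1)}$, which has the exponent of \eqref{eq:barrier}.

Ding, Li and Yang \cite{DLY} obtain limiting eigenvector distributions and consistent estimators of the individual $\psi_i$. More recently, Nykyforchyn \cite{Nyk} proved bulk overlap bounds with optimal Hilbert--Schmidt dependence for complex data, and Li, Li and Wang \cite{LLW} studied fluctuations of aggregated overlaps.

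We know of no published lower bound for the excess loss over all estimators. Such a bound does not follow from a fluctuation theorem for $\psi_i$, because an estimator might predict the fluctuation from the data. Theorem \ref{thm:upper} shows that this can really happen, for entry laws to which the results of \cite{KY,LinPan} apply unchanged.

The threshold comes from comparing the number of continuous unknowns with the number of equations. Wu and Verd\'u \cite{WV} proved that this count gives the threshold in compressed sensing of discrete-continuous mixtures. For dictionary learning, it was predicted with the replica method by Sakata and Kabashima \cite{SK} and by Krzakala, M\'ezard and Zdeborov\'a \cite{KMZ}. What Theorem \ref{thm:lower} adds is that the same count governs an error of order $N^{-1}$ in only $M$ data-dependent functionals of $\Sigma$.

The recovery step in Theorem \ref{thm:upper} follows known ideas. Spielman, Wang and Wright \cite{SWW} recover a sparse matrix by finding the special vectors in its row space. Odlyzko \cite{Odl} used Littlewood--Offord bounds to show that the span of random sign vectors contains no other sign vectors. Comparing two independent draws from a posterior is also a standard device, and Lemma \ref{lem:anti} is an inequality of Cram\'er--Rao type.

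\section{Tools}

The letters $c,C$ denote positive constants that may depend on $\kappa,\phi,K,\rho$. They do not depend on $N$, on the estimator, or on the small parameters $c_0,\epsilon,\eta$. We always take $N$ large.

By the Bai--Yin theorem \cite{BY}, with probability tending to one all $\min(M,N)$ singular values of $X$ lie in $[1/C,C]$. Also, since $\int_{\R^n}e^{-\pi|x|^2}dx=1$, in every dimension $n$ we have
\begin{equation}\label{eq:vol}
\operatorname{vol}\{x\in\R^n:|x|\le\epsilon t\}\le\epsilon^ne^{\pi t^2}\qquad(\epsilon,t>0).
\end{equation}

For $r<i\le M$, put $d_i=d_0$ and $\psi_i=\psi_0$. Define
\[
q_i(d)=\frac{d_i^{-1}}{\sum_{j=1}^Md_j^{-1}} .
\]
The first term of the MV loss is $N\sum_i\psi_iq_i(d)^2$. Since $\psi_iq_i(\psi)$ does not depend on $i$ and $\sum_iq_i=1$, we obtain
\begin{equation}\label{eq:excess}
\Ex(\hat\Sigma,\Sigma)=\Ex(d,\psi):=N\sum_{i=1}^M\psi_i\big(q_i(d)-q_i(\psi)\big)^2 .
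\end{equation}

\begin{lemma}\label{lem:loss}
Let $\psi,\psi'\in[1/(4K),4K]^M$.
\begin{enumerate}
\item[(i)] If some $d$ satisfies $\Ex(d,\psi)\le c_0/N$ and $\Ex(d,\psi')\le c_0/N$, then $|\psi-t\psi'|^2\le Cc_0$ for some $t\in[1/C,C]$.
\item[(ii)] If $d\in[1/(4K),4K]^M$, then $\Ex(d,\psi)\le CN^{-1}|d-\psi|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Mq_i(\psi)=h(\psi)/\psi_i$, where $h$ is the harmonic mean. In (i), \eqref{eq:excess} and the triangle inequality give $|Mq(\psi)-Mq(\psi')|^2\le Cc_0$. The coordinates of these vectors are bounded above and below. Taking reciprocals therefore gives the claim with $t=h(\psi)/h(\psi')$. Part (ii) follows from \eqref{eq:excess} and $|h(d)-h(\psi)|\le CM^{-1/2}|d-\psi|$.
\end{proof}

The next identity removes $\Sigma$ from the oracle. We write $A^+$ for the Moore--Penrose inverse.

\begin{lemma}\label{lem:dual}
If $X$ has rank $M$ and $D$ is positive definite, then
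\[
\bu_i^*\Sigma^{1/2}D\Sigma^{1/2}\bu_i=\lambda_i\,\bw_i^*(X^*D^{-1}X)^+\bw_i .
\]
In particular, $\psi_i=\lambda_i\bw_i^*(X^*X)^+\bw_i$.
\end{lemma}

\begin{proof}
Combine $X^*\Sigma^{1/2}\bu_i=\lambda_i^{1/2}\bw_i$ with $X(X^*D^{-1}X)^+X^*=D$.
\end{proof}

Our main tool says that a matrix of Frobenius norm $\sqrt M$ cannot have a nearly vanishing diagonal in a sufficiently random basis. The basis may be far from Haar distributed.

\begin{lemma}\label{lem:anti}
For every $L\ge1$ there is $c_1=c_1(L)>0$ with the following property. Let $B$ and $\Delta$ be real $M\times M$ matrices, with $\Delta$ symmetric and
\[
\|B\|\le L,\qquad\|\Delta\|\le L,\qquad\|\Delta\|_F^2\ge M/L .
\]
Let $O=(\bo_1,\dots,\bo_M)$ be a random orthogonal matrix whose density with respect to Haar measure is proportional to $\exp(M\Tr(OB))$. Then
\[
\PP\Big(\sum_{i=1}^M(\bo_i^*\Delta\bo_i)^2\le c_1\Big)\le e^{-c_1M}.
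\]
\end{lemma}

\begin{proof}
In this proof, constants depend only on $L$. Give the orthogonal group the Frobenius metric. Its geodesics are $Oe^{t\Omega}$ with $\Omega$ antisymmetric, and its Ricci curvature is $(M-2)/4$ \cite[Appendix F]{AGZ}. Put
\[
A=O^*\Delta O,\qquad f_i=A_{ii},\qquad Q=\sum_if_i^2 .
\]
Along a geodesic, $A'=[A,\Omega]$ and $A''=[[A,\Omega],\Omega]$. This has three consequences.

First, $|\nabla f_i|^2=2\sum_{j\ne i}A_{ij}^2$. Hence
\begin{equation}\label{eq:grad}
|\nabla f_i|^2\le2L^2,\qquad\sum_i|\nabla f_i|^2=2\|\Delta\|_F^2-2Q .
\end{equation}

Second, $|f_i''|\le4L\|\Omega\|_F^2$, and $f_i''=0$ whenever $\Omega e_i=0$. A quadratic form that vanishes on a subspace of codimension $M-1$ has rank at most $2(M-1)$. Therefore $\|\Hess f_i\|_{HS}^2\le CM$.

Third, with $D=\diag(f_1,\dots,f_M)$,
\[
Q''=2\sum_i[A,\Omega]_{ii}^2+2\Tr\big([A,\Omega][\Omega,D]\big)\le16L^2\|\Omega\|_F^2 .
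\]

For $0\le s\le M$, let $\EE_s$ denote expectation under the density proportional to $e^{-V_s}$, where $V_s=-M\Tr(OB)+sQ$. We have $|\Tr(O\Omega^2B)|\le L\|\Omega\|_F^2$, so $\Hess V_s\le CM$. Let $\mathcal A_s$ be the Laplace--Beltrami operator minus $\nabla V_s\cdot\nabla$. The integrated Bochner formula \cite{BGL} gives
\[
\EE_s(\mathcal A_sf_i)^2=\EE_s\Big[\|\Hess f_i\|_{HS}^2+(\mathrm{Ric}+\Hess V_s)(\nabla f_i,\nabla f_i)\Big]\le CM .
\]
Now use \eqref{eq:grad}, integration by parts and Cauchy--Schwarz:
\[
\frac{2M}L-2\EE_sQ\le\sum_i\EE_s|\nabla f_i|^2=-\sum_i\EE_s[f_i\mathcal A_sf_i]\le CM(\EE_sQ)^{1/2}.
\]
It follows that $\EE_sQ\ge2c_1$ for some $c_1(L)>0$ and all $s\in[0,M]$. Consequently
\[
\log\EE_0e^{-MQ}=-\int_0^M\EE_sQ\,ds\le-2c_1M,
\]
and Markov's inequality finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We will construct a random $\Sigma$, independent of $X$, such that $\|\Sigma-\Sigma_0\|\le\rho$ with probability tending to one. Call an outcome a \emph{success} if
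\[
\|\Sigma-\Sigma_0\|\le\rho\qquad\text{and}\qquad\Ex(\hat\Sigma,\Sigma)\le c_0/N .
\]
It suffices to show that, for small $c_0$, the probability of success tends to zero uniformly in the estimator. On a success, all $\psi_i$ lie in $[1/(2K),2K]$.

\subsection{The uncertainty in $X^*X$}

Let $\phi<1$. When $X$ has rank $M$, let $R$ be an $M\times N$ matrix whose rows form a uniformly random orthonormal basis of the row space of $X$. Put $Z=XR^*$, so that $X=ZR$.

We define the \emph{side information} $\mathcal I$ as follows. In case (a) of the theorem, $\mathcal I$ is constant. In case (b), $\mathcal I=R$.

\begin{lemma}\label{lem:small}
In either case there is an event $\mathcal G$, of probability tending to one, on which the singular values of $X$ lie in $[1/C,C]$ and which has the following property. For every measurable matrix-valued function $B$ and every $0<\epsilon<1$,
\[
\PP\big(\|Z^*Z-B(\mathcal I)\|_F\le\epsilon\sqrt N\ \big|\ \mathcal G\big)\le e^{CN^2}\epsilon^{cN^2}.
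\]
\end{lemma}

\begin{proof}
\emph{Case (a).} Let $\Lambda$ be the diagonal matrix of eigenvalues of $XX^*$, and let $k=\lfloor M/3\rfloor$. Let $I$ and $J$ index the $k$ largest and the $k$ smallest eigenvalues. By the Mar\v cenko--Pastur theorem \cite{MP}, we may include in $\mathcal G$ the condition that $\Lambda_{ii}-\Lambda_{jj}\ge c$ for $i\in I$ and $j\in J$.

Given $X$, the matrix $Z^*Z$ has the law of $O\Lambda O^*$ with $O$ Haar distributed. Any two matrices in the event under consideration are within $2\epsilon\sqrt N$ of each other. By invariance, its conditional probability is therefore at most
\[
\PP\big(\|O\Lambda-\Lambda O\|_F\le2\epsilon\sqrt N\big)\le\PP\big(\|O_{IJ}\|_F\le C\epsilon\sqrt N\big).
\]
Let $G$ be an $M\times k$ standard Gaussian matrix. We can write $G=O_{\cdot J}(G^*G)^{1/2}$ with independent factors, and $\|G\|\le3\sqrt M$ with probability at least $1/2$. So the last probability is at most $2\PP(\|G_{I\cdot}\|_F\le C\epsilon N)$. By \eqref{eq:vol}, this is at most $e^{CN^2}\epsilon^{k^2}$.

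\emph{Case (b).} By truncating the density of the absolutely continuous part, write $\kappa=\alpha\kappa_1+(1-\alpha)\kappa_2$. Here $\kappa_1,\kappa_2$ are probability measures, $\kappa_1$ has a bounded density, and
\[
\gamma:=\alpha+\phi-1>0 .
\]
Generate each entry of $\sqrt NX$ by first choosing one of the two components. Let $X_1$ consist of the first $k=\lfloor\gamma N/4\rfloor$ rows of $X$, and $X_2$ of the others. Let $\mathcal J$ be the set of positions in $X_1$ where $\kappa_1$ was chosen. Include in $\mathcal G$ the condition $|\mathcal J|\ge(\alpha-\gamma/4)kN$.

The matrix $R$ is a function of the row space of $X$ and of an independent Haar matrix. Condition on the latter. Then $\tilde B=R^*B(R)R$ is a function of the row space, and
\[
\|Z^*Z-B(R)\|_F=\|X^*X-\tilde B\|_F .
\]
Condition also on $\mathcal J$, on $X_2$, and on the entries of $X_1$ outside $\mathcal J$. Identify $\R^{\mathcal J}$ with the space of $k\times N$ matrices supported on $\mathcal J$. Then $\sqrt NX_1=T+T_0$, where $T_0$ is fixed and $T\in\R^{\mathcal J}$ has density at most $e^{CN^2}$.

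It remains to bound the volume of the set $\mathcal T$ of those $T$ for which $\mathcal G$ holds and $\|X^*X-\tilde B\|_F\le\epsilon\sqrt N$. This set lies in a ball of radius $CN$. We may assume that it is nonempty, so that $X_2$ has rank $M-k$.

Let $P_2$ be the projection onto $\ker X_2$, and put
\[
\mathcal V=\{T\in\R^{\mathcal J}:TP_2=0\}.
\]
This subspace has codimension at most $k(N-M+k)$. The row space of $X$, and hence $\tilde B$, is constant on each coset of $\mathcal V$.

Fix a coset that meets $\mathcal T$, and a point $T'$ of the intersection, with corresponding block $X_1'$. Let $P_1$ be the projection onto $\ker X_1'$. Every $T$ in the intersection satisfies
\[
\|X_1^*X_1-X_1'^*X_1'\|_F\le2\epsilon\sqrt N .
\]
Multiply on the right by $P_1$, and use that $X_1X_1^*\ge cI$ on $\mathcal G$. This gives
\begin{equation}\label{eq:slice}
\|(T-T')P_1\|_F=\sqrt N\|X_1P_1\|_F\le C\epsilon N .
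\end{equation}
The subspace $\mathcal V'=\{W\in\mathcal V:WP_1=W\}$ has codimension at most $k^2$ in $\mathcal V$. Hence
\[
\dim\mathcal V'\ge|\mathcal J|-k(N-M+2k)\ge kN\big(\gamma/4-o(1)\big)\ge cN^2 .
\]
For $W\in\mathcal V'$ we have $\langle T-T',W\rangle=\langle(T-T')P_1,W\rangle$. By \eqref{eq:slice}, the orthogonal projection of $T-T'$ onto $\mathcal V'$ thus has norm at most $C\epsilon N$. Its remaining component has norm at most $CN$.

By \eqref{eq:vol}, the slice of $\mathcal T$ in this coset has volume at most $e^{CN^2}\epsilon^{cN^2}$. Integrating over a ball of radius $CN$ in $\mathcal V^\perp$ costs another factor $e^{CN^2}$. Since $\PP(\mathcal G)\ge1/2$, the lemma follows.
\end{proof}

\subsection{The case $\phi<1$}

Condition on $\mathcal G$ from now on. This changes probabilities by $o(1)$.

\emph{Step 1: the random covariance matrix.} Let $n=\ell N$. Let $G$ be an $M\times n$ matrix of independent $\mathcal N(0,1/n)$ entries, independent of everything so far, and put
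\[
\Sigma=\Sigma_0^{1/2}(GG^*)^{-1}\Sigma_0^{1/2}.
\]
Fix the integer $\ell$ so large that $\|\Sigma-\Sigma_0\|\le\rho$ with probability tending to one.

Define $H=Z^{-1}\Sigma_0^{-1/2}G$. Then
\[
HH^*=(Z^*\Sigma Z)^{-1},\qquad Y^*Y=R^*(HH^*)^{-1}R .
\]
So in both cases of the theorem, the vector $d$ is a function of $(\mathcal I,H)$. The eigenvalues $\lambda_i^{-1}$ of $HH^*$ are almost surely simple. If $\bo_i$ are the corresponding unit eigenvectors, then $\bw_i=\pm R^*\bo_i$, and Lemma \ref{lem:dual} gives
\begin{equation}\label{eq:psi}
\psi_i=\lambda_i\,\bo_i^*(Z^*Z)^{-1}\bo_i .
\end{equation}
Since also $\Sigma^{-1}=ZHH^*Z^*$, success is determined by $(Z,\mathcal I,H)$. On a success, all $\lambda_i$ lie in $[1/C,C]$.

\emph{Step 2: splitting the noise.} Given $(Z,\mathcal I)$, the columns of $H$ are independent with law $\mathcal N(0,\Theta/n)$, where $\Theta=(Z^*\Sigma_0Z)^{-1}$. There is a constant $\theta>0$ with $2\theta I\le\Theta\le\theta^{-1}I$. We may therefore realize $H$ as
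\[
H=H_1+H_2 .
\]
Here, given $(Z,\mathcal I)$, the columns of $H_1$ are independent with law $\mathcal N(0,(\Theta-\theta I)/n)$. The matrix $H_2$ has independent $\mathcal N(0,\theta/n)$ entries and is independent of $(Z,\mathcal I,H_1)$.

Draw $Z'$ from the conditional law of $Z$ given $(\mathcal I,H_1)$, using fresh randomness. Then $Z$ and $Z'$ are independent and identically distributed given $(\mathcal I,H_1,H_2)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\PP(\text{success})^2\le\PP\big((Z,\mathcal I,H)\text{ and }(Z',\mathcal I,H)\text{ are both successes}\big).
\end{equation}

Define
\[
\Delta=(Z^*Z)^{-1}-t_0(Z'^*Z')^{-1},
\]
where $t_0\in[1/C,C]$ is chosen so that $\Tr\Delta=0$. Note that $\|\Delta\|\le C$ and that $\Delta$ is independent of $H_2$.

Suppose both triples are successes. They share the same $d$, $\lambda_i$ and $\bo_i$. By Lemma \ref{lem:loss}(i) and \eqref{eq:psi}, there is a number $t$ such that
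\[
\Delta_t=(Z^*Z)^{-1}-t(Z'^*Z')^{-1}\qquad\text{satisfies}\qquad\sum_i(\bo_i^*\Delta_t\bo_i)^2\le Cc_0 .
\]
By Cauchy--Schwarz, $|\Tr\Delta_t|\le C\sqrt{c_0N}$, and hence $|t-t_0|\le C\sqrt{c_0/N}$. Therefore
\begin{equation}\label{eq:both}
\sum_i(\bo_i^*\Delta\bo_i)^2\le Cc_0 .
\end{equation}

\emph{Step 3: $\Delta$ is large.} Suppose $\|\Delta\|_F\le\epsilon\sqrt N$. The resolvent identity gives $\|Z^*Z-t_0^{-1}Z'^*Z'\|_F\le C\epsilon\sqrt N$. Rounding $t_0^{-1}$, we get
\begin{equation}\label{eq:net}
\|Z^*Z-sZ'^*Z'\|_F\le C\epsilon\sqrt N\quad\text{for some }s\in\epsilon\mathbb Z\cap[0,C].
\end{equation}
Since $\theta I\le\Theta-\theta I\le\theta^{-1}I$, the conditional density of $H_1$ is at most $\theta^{-Mn}=e^{CN^2}$ times the density of a matrix with independent $\mathcal N(0,1/(\theta n))$ entries.

Replace $H_1$ by such a matrix, independent of $(Z,\mathcal I)$, and keep the rule that produces $Z'$ from $(\mathcal I,H_1)$. Under this new law, $Z'$ is a function of $\mathcal I$ and of independent randomness. So Lemma \ref{lem:small} applies to each value of $s$ in \eqref{eq:net}. Returning to the original law, we find
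\[
\PP\big(\|\Delta\|_F\le\epsilon\sqrt N\big)\le\frac C\epsilon\,e^{CN^2}(C\epsilon)^{cN^2}.
\]
Fix $\epsilon$ so small that this tends to zero.

\emph{Step 4: the diagonal of $\Delta$ is large.} Write the singular value decomposition of $H$ as $H=OH_0$, where $O=(\bo_1,\dots,\bo_M)$ and $H_0$ is a measurable function of $H^*H$.

Given $(Z,Z',\mathcal I,H_1)$, the density of $H$ is proportional to $\exp(-\frac n{2\theta}\|H-H_1\|_F^2)$. Lebesgue measure is invariant under left multiplication by orthogonal matrices. So if we condition also on $H^*H$, then $O$ has density proportional to
\[
\exp\Big(\frac n\theta\Tr(OH_0H_1^*)\Big)
\]
with respect to Haar measure. The conditioning fixes $\Delta$, $H_0$ and $H_1$. With probability tending to one, $\|H_0\|\le C$, $\|H_1\|\le C$ and $\|\Delta\|_F>\epsilon\sqrt N$.

On this event, Lemma \ref{lem:anti} applies with a constant $L$ that does not depend on $c_0$. If $c_0$ is so small that $Cc_0\le c_1(L)$, then \eqref{eq:both} has probability tending to zero. Neither \eqref{eq:both} nor its probability involves the estimator. By \eqref{eq:jensen}, this proves the theorem for $\phi<1$.

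\subsection{The case $\phi>1$}

Here the bound holds for all shrinkage estimators, even if $X$ is revealed. Take
\[
\Sigma=\Sigma_0+\frac{\rho}{3}\,\frac{G+G^*}{\sqrt{2M}},
\]
where $G$ is an $M\times M$ standard Gaussian matrix. Then $\|\Sigma-\Sigma_0\|\le\rho$ with probability tending to one. Outcomes outside this ball are by definition not successes.

Let $P$ be the projection onto the range of $X$, and condition on $X$ and $P\Sigma P$. We may assume that the singular values of $X$, and the eigenvalues of $P\Sigma P$ on the range of $P$, lie in $[1/C,C]$. The conditioning fixes $Y^*Y=X^*\Sigma X$, and hence $d$ and the vectors $\by_i=\lambda_i^{-1/2}X\bw_i$. For $i\le N$ we have $\bu_i=\Sigma^{1/2}\by_i$, so
\[
\psi_i=|P\Sigma P\by_i|^2+|(I-P)\Sigma P\by_i|^2 .
\]

The first term is fixed. In orthonormal coordinates, the block $(I-P)\Sigma P$ still has independent Gaussian entries of variance $\rho^2/(9M)$. The matrix with columns $\by_i$ has smallest singular value at least $c$. So each $\by_i$ is at distance at least $c$ from the span of its predecessors.

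Given the images of those predecessors, $(I-P)\Sigma P\by_i$ is therefore Gaussian in $\R^{M-N}$, with covariance $s^2I$ for some $s^2\ge c/N$. Its squared norm is the sum of $s^2\chi^2_{M-N-1}$ and an independent variable, and so has density at most $C\sqrt N$. It follows that $(\psi_1,\dots,\psi_N)$ has joint density at most $(C\sqrt N)^N$.

Fix one successful outcome $\psi'$, if there is any. By Lemma \ref{lem:loss}(i), every successful outcome lies within $C\sqrt{c_0}$ of the segment $\{t\psi':1/C\le t\le C\}$. This neighborhood is covered by $C\sqrt{N/c_0}$ balls of radius $C\sqrt{c_0}$. By \eqref{eq:vol}, the conditional probability of success is at most
\[
C\sqrt{N/c_0}\;e^{CN}c_0^{N/2}.
\]
For small $c_0$ this tends to zero. \qed

\section{Proof of Theorem \ref{thm:upper}}

Now $\phi<p_{\rm at}\le1$. With probability tending to one, $X$ has rank $M$, and its row space is observed as the range of $Y^*Y$.

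\subsection{Recovering the rows}

Let $A$ be the finite set of atoms of mass at least $\vartheta$. Choose $\vartheta>0$ so small that $\kappa(A)>\phi$, and so that $A$ contains a nonzero atom if $\kappa$ has one. The largest mass of a point outside $A$ is strictly less than $\vartheta$. Hence there is $g_0>0$ such that
\begin{equation}\label{eq:gap}
\kappa(A')\le\kappa(A)-g_0\qquad\text{whenever }|A'|=|A|\text{ and }A'\ne A .
\end{equation}
Let $p_*<1$ be the largest mass of an atom. Fix $g>0$ with
\[
2g\le g_0(1-p_*),\qquad3g<\kappa(A)-\phi .
\]
A \emph{candidate} is a nonzero vector in the row space of $X$ with at least $(\kappa(A)-g)N$ coordinates in $A$.

\begin{lemma}\label{lem:rows}
With probability tending to one, every row of $\sqrt NX$ is a candidate, and every candidate equals $t$ times a row of $\sqrt NX$, for some $t$ with $tA=A$.
\end{lemma}

\begin{proof}
The first assertion follows from Hoeffding's inequality and the fact that $X$ has full rank.

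For the second, let $\bx_\mu$ be the columns of $\sqrt NX$. Call $\bb\in\R^M\setminus\{0\}$ \emph{spurious} unless $\bb=te_j$ with $tA=A$. Call $\mu$ a \emph{hit} of $\bb$ if $\bb^*\bx_\mu\in A$. We must exclude spurious vectors with at least $(\kappa(A)-g)N$ hits.

For a fixed spurious $\bb$, we claim that
\begin{equation}\label{eq:hit}
\PP(\bb^*\bx_\mu\in A)\le\kappa(A)-2g .
\end{equation}
If $\bb$ has one nonzero entry, this follows from \eqref{eq:gap}. If $b_j$ and $b_k$ are both nonzero, condition on all coordinates $x_l$ of $\bx_\mu$ except $x_j$. A hit requires
\[
x_j\in b_j^{-1}\Big(A-\sum_{l\ne j}b_lx_l\Big).
\]
With the other coordinates fixed, this set equals $A$ for at most one value of $x_k$. So it differs from $A$ with probability at least $1-p_*$, and \eqref{eq:gap} gives \eqref{eq:hit}.

We also use the Kolmogorov--Rogozin inequality \cite{Rog}, which gives $\sup_a\PP(\bb^*\bx_\mu=a)\le C/\sqrt s$ whenever $\bb$ has at least $s$ nonzero entries.

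Suppose a spurious $\bb$ with support $J$ has at least $(\kappa(A)-g)N$ hits. Choose a set $I$ of at most $|J|$ hits whose columns, restricted to $J$, span the restrictions of all the hit columns. Put $a_\mu=\bb^*\bx_\mu\in A$ for $\mu\in I$. Any vector $\bb'$ supported on $J$ that satisfies
\begin{equation}\label{eq:system}
\bb'^*\bx_\mu=a_\mu\qquad(\mu\in I)
\end{equation}
then has all the hits of $\bb$.

We take a union bound over the triples $(J,I,a)$. Fix one and condition on the columns in $I$. Choose one spurious solution $\bb'$ of \eqref{eq:system} with support exactly $J$, if there is any. This vector is independent of the remaining columns, and must have at least $(\kappa(A)-g)N-|J|$ hits among them.

For a fixed $s$, there are polynomially many triples with $|J|\le s$. Each contributes at most $e^{-cN}$, by \eqref{eq:hit} and Hoeffding's inequality. If $|J|>s$, then at least $(\kappa(A)-g)N-M\ge gN$ further hits are needed. These triples contribute at most
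\[
2^M(|A|+1)^N\cdot2^N(C/\sqrt s)^{gN}
\]
in total. This tends to zero once $s$ is a large enough constant.
\end{proof}

We can now define the estimator. Suppose that $Y$ has rank $M$ and that the candidates lie on exactly $M$ linearly independent lines. Choose one candidate on each line, measurably. Divide it by $\sqrt N$ in case (a), and by its Euclidean norm in case (b). Let $\tilde X$ have the resulting vectors as rows, and set
\[
d_i=\lambda_i\bw_i^*(\tilde X^*\tilde X)^+\bw_i .
\]
On all other outcomes set $d_i=1$. These are functions of $Y^*Y$.

In case (a), $tA=A$ forces $t=\pm1$. So on the event of Lemma \ref{lem:rows}, which does not involve $\Sigma$, we have $\tilde X^*\tilde X=X^*X$. Lemma \ref{lem:dual} gives $d_i=\psi_i$, and this proves (a).

\subsection{An atom at zero only}

In case (b), the norms of the rows are lost. Put
\[
\xi_j=(XX^*)_{jj}-1,\qquad\Xi=\diag(\xi_1,\dots,\xi_M),\qquad\ba_i=\Sigma^{1/2}\bu_i .
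\]
On the event of Lemma \ref{lem:rows} we have $\tilde X^*\tilde X=X^*(I+\Xi)^{-1}X$. Lemma \ref{lem:dual} then gives
\[
d_i-\psi_i=\ba_i^*\Xi\ba_i .
\]
Since $\EE\xi_j^4\le CN^{-2}$, we have $\EE\|\Xi\|\le CN^{-1/4}$. By Lemma \ref{lem:loss}(ii), it suffices to prove that
\begin{equation}\label{eq:goal}
\sum_i(\ba_i^*\Xi\ba_i)^2\to0\quad\text{in probability}
\end{equation}
along an arbitrary sequence of matrices $\Sigma$ with spectrum in $[1/K,K]$. Each $\xi_j$ has size $N^{-1/2}$, so we need cancellation, and $\Xi$ is not independent of the $\ba_i$.

For fixed $z=E+i\eta$ with $\eta>0$, put
\[
F=\Imag\,\Sigma^{1/2}(S-z)^{-1}\Sigma^{1/2}=\sum_i\frac{\eta}{|\lambda_i-z|^2}\,\ba_i\ba_i^* .
\]
Expanding the trace and keeping only diagonal terms gives
\begin{equation}\label{eq:window}
\sum_{i:|\lambda_i-E|\le\eta}(\ba_i^*\Xi\ba_i)^2\le4\eta^2\Tr(F\Xi F\Xi).
\end{equation}
We will show that
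\begin{equation}\label{eq:claim}
\limsup_{N\to\infty}\EE\Tr(F\Xi F\Xi)\le C,\qquad\text{with $C$ independent of }z .
\end{equation}
With probability tending to one, the spectrum of $S$ is covered by $C/\eta$ fixed intervals of length $2\eta$. Summing \eqref{eq:window} over them bounds the left side of \eqref{eq:goal} by a variable whose expectation has limit superior at most $C\eta$. Letting $\eta\to0$ proves \eqref{eq:goal}.

To prove \eqref{eq:claim}, write
\[
\Tr(F\Xi F\Xi)=\sum_j\xi_j^2F_{jj}^2+\sum_j\xi_j\Phi_j,\qquad\Phi_j=(F\Xi_jF)_{jj},
\]
where $\Xi_j$ is $\Xi$ with its $j$th diagonal entry set to zero.

\emph{The first sum.} Let $m$ be the solution in the upper half-plane of
\begin{equation}\label{eq:m}
z=-\frac1m+\frac1N\Tr\Sigma(I+m\Sigma)^{-1},
\end{equation}
and put $\Pi=-z^{-1}\Sigma(I+m\Sigma)^{-1}$. We use the following global law \cite[Theorem 1]{RM}. For fixed $z$, and any deterministic sequences of covariance matrices $\Sigma$ and vectors $\by$ of bounded norm,
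\[
\by^*\big[(S-z)^{-1}+z^{-1}(I+m\Sigma)^{-1}\big]\by\to0\quad\text{in probability}.
\]
Take $\by=\Sigma^{1/2}e_j$ along an arbitrary sequence of indices $j$. Since $\|F\|\le K/\eta$, we get $\max_j\EE|F_{jj}-\Imag\Pi_{jj}|^4\to0$. By Cauchy--Schwarz,
\[
\EE\sum_j\xi_j^2F_{jj}^2\le\frac CN\|\Pi\|_F^2+o(1).
\]
Let $\beta^2=N^{-1}\|\Sigma(I+m\Sigma)^{-1}\|_F^2$. The imaginary part of \eqref{eq:m} gives $\beta\le1/|m|$. Its modulus gives $1/|m|\le|z|+\beta\sqrt{M/N}$. Hence
\[
\frac1N\|\Pi\|_F^2=\frac{\beta^2}{|z|^2}\le\big(1-\sqrt{M/N}\big)^{-2}\le C .
\]

\emph{The second sum.} The matrix $(S-z)^{-1}$ is $z^{-1/2}$ times the top left block of
\[
\begin{pmatrix}-\sqrt z\,I&Y\\Y^*&-\sqrt z\,I\end{pmatrix}^{-1},\qquad\Imag\sqrt z>0 .
\]
So $F$ and its first two derivatives with respect to $X$ are bounded in operator norm by a constant $C_z$, uniformly in $X$.

Condition on all rows of $X$ except the $j$th, which we call $x\in\R^N$. Then $\Xi_j$ is fixed, and the gradient and Hessian of $\Phi_j(x)$ have norm at most $C_z\|\Xi_j\|$. We have $\xi_j=\sum_\mu\zeta_\mu$, where $\zeta_\mu=x_\mu^2-1/N$ is centered and independent of $\Phi_j(x-x_\mu e_\mu)$. Taylor expansion about $x$ gives
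\begin{align*}
\big|\EE_x[\xi_j\Phi_j]\big|
&=\Big|\sum_\mu\EE_x\,\zeta_\mu\big(\Phi_j(x)-\Phi_j(x-x_\mu e_\mu)\big)\Big|\\
&\le\EE_x\Big|\sum_\mu\zeta_\mu x_\mu\partial_\mu\Phi_j(x)\Big|+C_z\|\Xi_j\|\sum_\mu\EE|\zeta_\mu|x_\mu^2\\
&\le C_z\|\Xi_j\|\Big[\Big(\sum_\mu\EE\zeta_\mu^2x_\mu^2\Big)^{1/2}+\frac CN\Big]\le\frac{C_z\|\Xi_j\|}N .
\end{align*}
Summing over $j$, the expectation of the second sum is at most $C_z\EE\|\Xi\|=o(1)$ in absolute value. This proves \eqref{eq:claim} and completes the proof. \qed

\end{document}
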